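# Higher-Moment Stabilization of Linear Stochastic Systems by Linear Time-Invariant Feedback Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Pang and Jiang for optimistic least-squares-based policy iteration requires a linear data-collection policy under which the state has a finite stationary fourth moment. This paper shows that deciding whether such a policy exists is strongly NP-hard, even when the model is known, the whole state is measured and a mean-square stabilizing gain is supplied. More generally, for all fixed $q\ge p>2$, it is NP-hard to distinguish systems in which a static gain gives a finite $q$th moment from systems in which no linear time-invariant controller, of any order, keeps the $p$th moment bounded. The threshold is sharp. If the supplied gain remains mean-square stabilizing when the multiplicative noise variances are multiplied by $p-1$, then it already gives a finite $p$th moment, whereas for every smaller fixed factor the problem stays NP-hard. The numbers of inputs and noise channels grow with the instance, and nonlinear or time-varying policies are not covered.

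## I. Introduction

Optimal stationary control of linear systems with additive and multiplicative noise goes back to Wonham [2] and Kleinman [3]. Its theory rests on second moments. Mean-square stabilizability is characterized by Riccati equations or linear matrix inequalities (LMIs) [4], [5], and policy iteration converges from any mean-square stabilizing gain. Pang and Jiang [1] turned this iteration into a reinforcement learning algorithm, optimistic least-squares-based policy iteration (OLSbPI), which works from a single trajectory. Since OLSbPI regresses on quadratic features, its convergence theorem [1, Theorem 3] also assumes that the linear policy generating the data gives a finite stationary *fourth* moment [1, Assumption 3]. Multiplicative noise can produce heavy tails, so this is a real restriction. In [1, Remark 1] it is justified by Haussmann's small-noise condition [6], which involves the constant $1/(p-1)$ for the $p$th moment. One would like to go further, by choosing the initial gain or the exploration signal so that the assumption holds whenever this is possible.

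This paper shows that no polynomial-time procedure does so unless P = NP, even with the system matrices known. To each 3-CNF formula we attach a system that satisfies the standing assumptions of [1] and has no control-dependent noise. If the formula is satisfiable, a gain with entries in $\{-1,0,1\}$ gives finite moments up to a prescribed order $q$. Otherwise, no linear time-invariant (LTI) policy bounds the moment of a prescribed order $p>2$ (Theorem 1).

The closest earlier work is of two kinds. Conditions for the stability or existence of higher moments are given in [6]–[8], and their control by feedback is studied in [9] for scalar systems and in [10]. To our knowledge, no complexity lower bound has been published for this synthesis problem. For deterministic systems, stabilization by static feedback with bounded entries is NP-hard [11], and unconstrained static output feedback was recently shown to be NP-hard as well [12]–[15].

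Theorem 1 goes beyond these results in three respects. Firstly, the hardness in [12]–[15] disappears when the state is measured or a dynamic controller is allowed, and that of bounded state feedback in [11] disappears with the bounds. Here the state is measured, and neither the gain nor the controller order is restricted. Secondly, the gap between $p$ and $q$ is an arbitrary constant, so hardness begins immediately above the second moment. Thirdly, the lower bound matches the classical upper bound. The mean-square LMI determines the largest noise level compatible with a finite $p$th moment within a factor $p-1$, and every smaller constant factor is NP-hard to achieve (Corollary 1).

The proofs borrow two standard tools: an exponential change of measure, familiar from the theory of moment Lyapunov exponents [16], and a perturbed Lyapunov function for a slow variable [17].

Section II formulates the problem and recalls the upper bound. Section III constructs the systems, and Section IV proves hardness. Section V gives an example in which the gains satisfying the moment assumption form exponentially many connected components. Section VI concludes.

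**Notations.** $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix, and $1\{\cdot\}$ is an indicator. Vectors and matrices are indexed by the names of state coordinates, and $\mathbf e[a]$ is the unit vector of the coordinate $a$. Constants in $O(\cdot)$ depend only on the fixed numbers $p,q,c$ of Section III.

## II. Problem Formulation and Preliminaries

Consider the system of [1] with the variances of the multiplicative noises scaled by a *level* $\theta\ge0$:
$$dx=(Ax+Bu)dt+\sqrt\theta\Big(\sum_jD_jx\,dw_{1,j}+\sum_kF_ku\,dw_{2,k}\Big)+C\,dw_3.\tag{1}$$
Here $x\in\mathbb R^n$, the standard Brownian motions $w_1,w_2,w_3$ are independent, $(A,B)$ is controllable and $CC^T>0$. The nominal system has $\theta=1$.

For a gain $K$, put $A_K=A-BK$ and let $N_j$ run through the matrices $D_j$ and $-F_kK$. The gain is *mean-square stabilizing at level $\theta$* if, for some $P>0$,
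$$A_K^TP+PA_K+\theta\sum_jN_j^TPN_j<0.\tag{2}$$
For $\theta=1$ this is the requirement on the initial gain of OLSbPI [1, Lemma 1]. By a Schur complement, (2) is an LMI in $(P^{-1},KP^{-1})$ [5, Ch. 9].

OLSbPI collects its data with
$$u=-Kx+\eta,\qquad d\eta=-\eta\,dt+\sigma_u\,dw_4,\tag{3}$$
where $w_4$ is another independent Brownian motion. We fix any $\sigma_u>0$; none of our constructions depends on it. Under (2), the process $(x,\eta)$ has a unique invariant law [1, Section III].

**Definition 1.** For $p\ge2$, a gain $K$ is *$p$-admissible at level $\theta$* if it is mean-square stabilizing at level $\theta$ and this invariant law has a finite $p$th moment. The *noise tolerance* $\theta_p$ is the supremum of the levels at which a $p$-admissible gain exists.

Thus [1, Assumption 3] says that the initial gain is 4-admissible at level 1. Our lower bound applies to a much larger class of policies than (3).

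**Definition 2.** An *LTI policy* has the form
$$u(t)=-Kx(t)+\int_0^t\kappa(t-\tau)x(\tau)\,d\tau+\eta(t),\tag{4}$$
where $\kappa$ is a continuous deterministic matrix function, $\eta$ is a continuous process, and $(x(0),\eta)$ is independent of $(w_1,w_2,w_3)$.

This class contains (3). It also contains every compensator $dx_c=(A_cx_c+B_cx)dt+G_c\,dw_4$, $u=C_cx_c-Kx$, of any order and whether or not $A_c$ is stable.

Let $\mathcal G$ be the generator of (1) with $u=-Kx$ and with the additive noise removed.

**Lemma 1.** *Let $K$ be mean-square stabilizing at level $\theta$. Suppose that $V\in C^2(\mathbb R^n)$ is positively homogeneous of degree $p\ge2$, and that $V>0$ and $\mathcal GV<0$ away from the origin. Then $K$ is $p$-admissible at level $\theta$.*

*Proof.* This is the usual Lyapunov argument [7]. Write $c_1,c_2,\dots$ for positive constants and $\bar{\mathcal G}$ for the generator of $(x,\eta)$. Homogeneity and Young's inequality give
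$$\bar{\mathcal G}V\le-2c_1|x|^p+c_2\big(|x|^{p-1}|\eta|+|x|^{p-2}(1+|\eta|^2)\big)\le-c_1|x|^p+c_3(1+|\eta|^p).$$
Also $\bar{\mathcal G}|\eta|^p\le-|\eta|^p+c_4$. Hence $\bar V=V+(c_3+1)|\eta|^p$ satisfies $\bar{\mathcal G}\bar V\le-c_5\bar V+c_6$, and the solution started at the origin has bounded $p$th moments. Any weak limit point of its time-averaged laws is invariant, and has a finite $p$th moment by Fatou's lemma. ∎

The next lemma is a form of the classical small-noise condition [6], [7].

**Lemma 2.** *Let $p\ge2$. A gain that is mean-square stabilizing at level $(p-1)\theta$ is $p$-admissible at level $\theta$. Consequently,*
$$\frac{\theta_2}{p-1}\le\theta_p\le\theta_2.\tag{5}$$

*Proof.* Take $P$ from (2) at level $(p-1)\theta$, and put $W=x^TPx$. At level $\theta$,
$$\mathcal GW^{p/2}=\frac p2W^{p/2-1}\Big(2x^TPA_Kx+\theta\sum_jx^TN_j^TPN_jx+(p-2)\theta\sum_j\frac{(x^TPN_jx)^2}{W}\Big).$$
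This is negative for $x\ne0$, because $(x^TPN_jx)^2\le W\,x^TN_j^TPN_jx$. Apply Lemma 1. ∎

## III. A System Associated with a Boolean Formula

Fix real numbers
$$p>2,\qquad q\ge p,\qquad1\le c<p-1.$$
Increasing $c$ or $q$ only strengthens the results below, so we assume that $c$ is rational and that $q\ge4$ is an even integer. Choose rationals $\sigma,\gamma>0$ with
$$qc\sigma^2\le\tfrac12,\qquad8\gamma\le(p-1-c)\sigma^2,\tag{6}$$
and put $\alpha=1+\gamma+c\sigma^2/2$ and $\mu=1-\gamma$.

Take a 3-CNF formula. After padding, it has $L\ge2$ variables and $L$ clauses. The literals of variable $i$ are denoted by $i$ and $\bar i$. Clause $j$ has literals $\ell_{j1},\ell_{j2},\ell_{j3}$, with repetitions allowed. Let $d$ be the least positive integer for which
$$\frac{36\mu^{2d}}{\gamma\delta^2}\le10^{-4},\quad\text{where}\quad\delta=\frac{\gamma}{8qc^2LC_1},\quad C_1=cd+200c^2L.\tag{7}$$
Then $d=O(\log L)$. Finally, let $\varepsilon=L^{-k_1}$ and $\beta=L^{-k_2}$. The positive integers $k_1,k_2$ depend only on $p,q,c$ and are chosen in Appendix A. The choice ensures in particular that
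$$\beta\le\varepsilon^2,\qquad2\beta^2\le\gamma.\tag{8}$$

The state consists of:

- a coordinate $a_\ell$ for each literal $\ell$;
- coordinates $y_i,\nu_i$ for each variable $i$;
- a chain $z=(z_0,\dots,z_d)$;
- coordinates $s_{j1},s_{j2}$ for each clause $j$;
- a slow coordinate $r$;
- a vector $\xi=((\xi_\ell)_\ell,\xi_z,\xi_r)$, whose only purpose is controllability.

Thus $n=8L+d+4$. We abbreviate
$$s_{j3}=z_d-s_{j1}-s_{j2}.\tag{9}$$
The inputs are $u_i$, $u_{j1}$, $u_{j2}$ and the vector $u_\xi$. We take $C=I_n$. With this additive noise omitted from the display, the equations at level 1 are
$$
\begin{aligned}
da_\ell&=(-a_\ell+\beta\xi_\ell)dt+10r\,dw^a_i+\delta\sum_{(j,b):\ \ell_{jb}=\bar\ell}s_{jb}\,dw^s_{jb},&&\ell\in\{i,\bar i\},\\
dy_i&=(-y_i+a_i+u_i)dt,\\
d\nu_i&=(-\nu_i+u_i)dt,\\
dz_0&=(-\alpha z_0+\beta\xi_z)dt+\sigma z_0\,dw_0+r\,dw^z_0+y^Tdw^y+\xi^Tdw^\xi,\\
dz_k&=(-\alpha z_k+z_{k-1})dt+\sigma z_k\,dw_0+r\,dw^z_k,&&0<k<d,\\
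dz_d&=(-\alpha z_d+z_{d-1})dt,\\
ds_{jb}&=(-\alpha s_{jb}+u_{jb})dt,&&b=1,2,\\
dr&=(-\varepsilon^2r+\beta\xi_r)dt+\varepsilon\nu^Tdw^\nu+\varepsilon\xi_r\,dw^r,\\
d\xi&=(-\xi+u_\xi)dt.
\end{aligned}\tag{10}
$$
The sum in the first line includes $b=3$. Brownian motions with different labels are independent. Note that $w_i^a$ is shared by $a_i$ and $a_{\bar i}$, and that $w_0$ is shared by $z_0,\dots,z_{d-1}$.

System (10) has the form (1) with all $F_k=0$. Its entries are rationals whose numerators and denominators are at most $L^{O(1)}$.

To see that $(A,B)$ is controllable, observe that the range of $B$ contains the $\xi$- and $s$-directions and the vectors $\mathbf e[y_i]+\mathbf e[\nu_i]$. Applying $A+I$ to the $\xi$-directions gives nonzero multiples of $\mathbf e[a_\ell]$, $\mathbf e[z_0]$ and $\mathbf e[r]$. The remaining directions come from $(A+I)\mathbf e[a_i]=\mathbf e[y_i]$ and $(A+\alpha I)\mathbf e[z_k]=\mathbf e[z_{k+1}]$, $k<d$.

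**Remark 1.** The system contains the loop $z_d\to s\to a\to y\to z_0\to z_d$. The gain of the chain is at most polynomial in $d$ for the second moment at level $c$, but exponential in $d$ for the $p$th moment at level 1. Thanks to the factor $\delta$, the loop is harmless in mean square, yet it must be almost completely cut if the $p$th moment is to stay bounded.

By (9), each clause passes $z_d$ on to the negation of at least one of its literals. Each $y_i$ must in turn respond to $a_i$ or to $a_{\bar i}$, since cancelling both makes $\nu_i$ large and destabilizes $r$ in mean square. Cutting the loop therefore amounts to satisfying the formula.

## IV. Complexity Analysis

We first turn satisfying assignments into gains (Lemma 3). We then recover a satisfying assignment from any LTI policy with bounded $p$th moments (Lemma 4). Theorem 1 combines the two.

### A. From Assignments to Gains

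Choose a literal $\ell_i^*\in\{i,\bar i\}$ for each variable, to be regarded as true, and a position $b(j)\in\{1,2,3\}$ in each clause. Define a static gain by
$$u_i=a_{\ell_i^*}-a_i,\qquad u_{jb}=z_{d-1}1\{b=b(j)\}\quad(b=1,2),\qquad u_\xi=0.\tag{11}$$
The choice $\ell_i^*=i$, $b(j)=3$ gives $K=0$. The following lemma is proved in Appendix A.

**Lemma 3.** *For suitable $k_1,k_2$ depending only on $p,q,c$, the following hold at every level $\theta\le c$.*

*(i) Every gain (11) is mean-square stabilizing.*

*(ii) If $\ell_{j,b(j)}$ is true for every $j$, then the gain (11) is $q$-admissible.*

### B. From LTI Policies to Assignments

For a policy (4), let $h$ be the $C^1$ solution of
$$\dot h(t)=A_Kh(t)+B\int_0^t\kappa(t-\tau)h(\tau)\,d\tau,\qquad h(0)=I_n.\tag{12}$$
When $h\in L^2(0,\infty)$, define
$$H=\int_0^\infty e^{-t}h(t)\,dt,\qquad T_\ell=H_{\nu_i,a_\ell}+\tfrac141\{\ell=i\}\quad\text{for }\ell\in\{i,\bar i\}.\tag{13}$$
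Informally, $T_\ell$ measures the response of $y_i$ to an impulse in $a_\ell$. The next lemma is proved in Appendix B.

**Lemma 4.** *Suppose that an LTI policy achieves $\sup_{t\ge0}\mathbb E|x(t)|^p<\infty$ for system (10) at some level $\theta\ge1$. Then $h\in L^2(0,\infty)$, and:*

*(i) $T_i+T_{\bar i}>1/8$ for every variable $i$;*

*(ii) every clause contains a literal whose negation $\ell$ satisfies $T_\ell<1/16$.*

### C. The Lower Bound

**Theorem 1.** *Fix $p>2$, $q\ge p$ and $1\le c<p-1$. From a 3-CNF formula with at most $L$ variables and at most $L$ clauses, one can construct in polynomial time a system (1) of order $8L+O(\log L)$ with the following properties. The pair $(A,B)$ is controllable, $C=I_n$, all $F_k=0$, and all entries have numerators and denominators at most $L^{O(1)}$. Moreover:*

*(i) The gain $K=0$ is mean-square stabilizing at every level $\theta\le c$.*

*(ii) If the formula is satisfiable, some gain with entries in $\{-1,0,1\}$ is $q$-admissible at every level $\theta\le c$.*

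*(iii) If the formula is unsatisfiable, then at every level $\theta\ge1$, every LTI policy has $\sup_t\mathbb E|x(t)|^p=\infty$. In particular, no gain is $p$-admissible at these levels.*

*Proof.* Use system (10). Items (i) and (ii) follow from Lemma 3.

For (iii), suppose that some LTI policy has bounded $p$th moments. For each variable, declare true the literal with the larger value of $T$, breaking ties arbitrarily. By Lemma 4, every clause contains a literal $\bar\ell$ with $T_\ell<1/16<T_{\bar\ell}$. That literal is true, so the formula is satisfiable.

Finally, if $K$ is $p$-admissible, then (3) started from its invariant law is an LTI policy with bounded $p$th moments. ∎

**Corollary 1.** *Fix $p>2$.*

*(i) It is strongly NP-hard to decide whether a $p$-admissible gain exists at level 1. The same holds for the existence of an LTI policy with bounded $p$th moments.*

*(ii) Suppose that a gain which is mean-square stabilizing at a fixed level $c\ge1$ is supplied with the system. Both problems remain strongly NP-hard if $c<p-1$. If $c\ge p-1$, the supplied gain solves them.*

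*(iii) The number $\hat\theta=\theta_2/(p-1)$ satisfies $\theta_p/(p-1)\le\hat\theta\le\theta_p$. For every fixed $1\le c_0<p-1$, it is NP-hard to compute a number $\hat\theta$ with $\theta_p/c_0\le\hat\theta\le\theta_p$.*

*Proof.* The hardness claims in (i) and (ii) follow from Theorem 1 and the NP-hardness of 3-SAT [18]. The positive claims follow from Lemma 2. For (iii), take $c\in(c_0,p-1)$ in Theorem 1. Satisfiable formulas give $\theta_p\ge c$, and hence $\hat\theta>1$. Unsatisfiable formulas give $\hat\theta\le\theta_p\le1$. ∎

**Remark 2.** For OLSbPI we have $p=4$, and the threshold is 3. An initial gain that tolerates a tripling of the multiplicative noise variances satisfies [1, Assumption 3]. If it is only known to tolerate a factor $2.99$, then it is NP-hard to decide whether any gain satisfies that assumption, and dynamic compensation or a different exploration signal does not remove the hardness.

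The difficulty lies in synthesis. Fourth-moment stability under a given gain is a Hurwitz test for a matrix of order $\binom{n+3}{4}$. The bound $\theta_2/(p-1)$ is obtained by bisection on the LMI (2); we make no separate claim about the bit complexity of LMIs.

## V. An Example

The construction also gives an obstruction that needs no complexity assumption. The set of mean-square stabilizing gains is always connected, because it is a continuous image of the convex solution set of an LMI. Its $p$-admissible part can be very different.

**Corollary 2.** *For every fixed $p>2$ and every $L\ge2$, there is a system of order $8L+O(\log L)$ whose set of $p$-admissible gains at level 1 has at least $2^L$ connected components.*

*Proof.* Use (10) with $c=1$, any $q\ge p$, and the clauses $(i\vee\bar i\vee\bar i)$, $i=1,\dots,L$.

For a $p$-admissible gain, $A_K$ is Hurwitz and $H=(I-A_K)^{-1}$, so each $T_\ell$ is continuous in $K$. Lemma 4 gives $\min(T_i,T_{\bar i})<1/16<\max(T_i,T_{\bar i})$ for every $i$. Hence the signs of the $L$ differences $T_i-T_{\bar i}$ are constant on each component.

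Every assignment satisfies this formula, and so gives a $p$-admissible gain (11) by Lemma 3. For that gain and $\ell\in\{i,\bar i\}$, direct substitution gives
$$H_{\nu_i,a_\ell}=\tfrac14\big(1\{\ell=\ell_i^*\}-1\{\ell=i\}\big),$$
so that $T_\ell=\frac141\{\ell=\ell_i^*\}$. All $2^L$ sign patterns therefore occur. ∎

In particular, the gains satisfying [1, Assumption 3] are in general not a continuous image of any convex set, however many auxiliary variables are allowed. Exponentially many components were known for decentralized gains [19]. In Corollary 2 the gain has no structural constraint.

## VI. Conclusion

The moment hypothesis behind the convergence of OLSbPI is NP-hard to meet by LTI feedback, and the classical factor $p-1$ is the exact noise margin at which this hardness disappears. The result concerns that hypothesis. It does not say that the optimal stationary gain is hard to compute or to learn, and it does not describe how OLSbPI behaves when the hypothesis fails. It does show that a guarantee for all mean-square stabilizable systems must either dispense with bounded moments of a fixed order above two, or collect its data with a policy outside the LTI class.

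## Appendix A: Proof of Lemma 3

Fix a gain (11) and a level $\theta\le c$. Put $a_i^+=a_{\ell_i^*}$ and $\Delta_i=a_i-a_{\bar i}$, and let $s'$ collect the $2L$ quantities $s_{jb}$ with $b\ne b(j)$. Then
$$X=(\chi,r),\qquad\chi=(\xi,s',a^+,y,z,\Delta,\nu),$$
is an invertible linear function of $x$. Both this map and its inverse have norm at most $L^{O(1)}$.

We take $\beta=0$ in Steps 1–3 and restore it in Step 4. All estimates are uniform in the formula, in the gain (11), in $\theta\le c$ and in $\varepsilon\le1$.

**Step 1: a quadratic Lyapunov function.** Without additive noise, (9)–(11) give $ds'=-\alpha s'dt$, $dy=(-y+a^+)dt$ and $|u_i|\le|\Delta_i|$. The noise $10r\,dw_i^a$ cancels in $\Delta_i$. Put
$$\Omega=|z|^2+|s'|^2+|y|^2+|a^+|^2,\qquad S=\sum_{j=1}^L\sum_{b=1}^3s_{jb}^2.$$
By (9), $S\le3Lz_d^2+4|s'|^2\le4L\Omega$. Itô's formula gives
$$
\begin{aligned}
\mathcal G|\nu|^2&\le-|\nu|^2+|\Delta|^2,&\mathcal G|\Delta|^2&\le-2|\Delta|^2+c\delta^2S,\\
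\mathcal G|y|^2&\le-|y|^2+|a^+|^2,&\mathcal G|a^+|^2&\le-2|a^+|^2+c\delta^2S+100cLr^2,\\
\mathcal G|s'|^2&\le-2|s'|^2,&\mathcal G|\xi|^2&=-2|\xi|^2.
\end{aligned}
$$
Since $-2\alpha+2+c\sigma^2=-2\gamma$, it also gives
$$\mathcal G|z|^2\le-2\gamma|z|^2+c\big(|y|^2+|\xi|^2+d\cdot r^2\big).$$
Hence $V_0=|z|^2+|s'|^2+2c(|y|^2+|a^+|^2+|\xi|^2)$ satisfies
$$\mathcal GV_0\le-2\gamma\Omega+2c^2\delta^2S+C_1r^2.$$

Let $V_1=qc(|\nu|^2+|\Delta|^2+|\xi|^2)+V_0/C_1$. By (7) and $\delta\le1$, the terms of $\mathcal GV_1$ involving $S$ total at most
$$2qc^2\delta^2S\le8qc^2L\delta^2\,\Omega\le\gamma\Omega/C_1.$$
Therefore
$$\mathcal GV_1\le r^2-qc\big(|\nu|^2+|\Delta|^2+|\xi|^2\big)-\gamma\Omega/C_1.$$
We also have $\mathcal Gr^2\le-2\varepsilon^2r^2+c\varepsilon^2(|\nu|^2+\xi_r^2)$. So the positive definite quadratic form $W=r^2+\varepsilon^2V_1$ satisfies
$$\mathcal GW\le-\varepsilon^2\Big(r^2+(q-2)c\big(|\nu|^2+\xi_r^2\big)+\frac{\gamma}{C_1}|\chi|^2\Big).\tag{14}$$

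**Step 2: the loop is cut.** Assume from now on that every $\ell_{j,b(j)}$ is true. The quantity $s_{jb}$ enters the equation of $a_i^+$ only if $\ell_{jb}$ is the negation of $\ell_i^*$. In that case $\ell_{jb}$ is false, so $s_{jb}$ is a component of $s'$.

Consequently the blocks
$$\xi,\ s',\ a^+,\ y,\ z_0,\ z_1,\dots,z_d,\ \Delta,\ \nu,$$
denoted in this order by $Y_1,\dots,Y_{d+7}$, obey equations of the form
$$dY_k=(-\alpha_kY_k+f_k)dt+\sigma_kY_k\,dw_0+G_k\,dw.$$
Here $\alpha_k\ge1$, $\sigma_k^2\le c\sigma^2$, and $w$ is independent of $w_0$. The coefficients $f_k$ and $G_k$ are linear in $r$ and the *earlier* blocks. By (6) and Young's inequality,
$$
\begin{aligned}
\mathcal G|Y_k|^q&\le q|Y_k|^{q-2}\Big(-\tfrac34|Y_k|^2+|Y_k||f_k|+\tfrac{q-1}2|G_k|^2\Big)\\
&\le-|Y_k|^q+b_k\Big(r^q+\sum_{l<k}|Y_l|^q\Big).
\end{aligned}
$$
We can take $b_k=O(1)$ for the blocks $z_1,\dots,z_d$, and $b_k\le L^{O(1)}$ for the other seven.

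Define $U_0=0$ and $U_k=(1+b_k)U_{k-1}+|Y_k|^q$. By induction,
$$\mathcal GU_k\le-\sum_{l\le k}|Y_l|^q+\Big(\prod_{l\le k}(1+b_l)-1\Big)r^q.$$
The product is at most $L^{O(1)}$ because $d=O(\log L)$. Thus $U=(d+7)^{q/2}U_{d+7}$ is nonnegative and satisfies
$$\mathcal GU\le-|\chi|^q+\Lambda r^q\tag{15}$$
for some $1\le\Lambda\le L^{O(1)}$ independent of $\varepsilon$.

**Step 3: a Lyapunov function of degree $q$.** The Brownian motions driving $r$ drive no other coordinate, and the equations for $\chi$ do not contain $\varepsilon$. So the quadratic variation of $W$ has rate
$$\Gamma\le4c\varepsilon^2r^2\big(|\nu|^2+\xi_r^2\big)+\varepsilon^4L^{O(1)}|X|^4.$$
We have
$$\mathcal GW^{q/2}=\frac q2W^{q/2-1}\mathcal GW+\frac{q(q-2)}8W^{q/2-2}\Gamma.$$
Since $r^2\le W$, the contribution of the first term of $\Gamma$ is absorbed by the middle term of (14). After enlarging $\Lambda$, still subject to $\Lambda\le L^{O(1)}$, we obtain
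$$\mathcal GW^{q/2}\le-2\varepsilon^2r^q+\varepsilon^4\Lambda|X|^q.$$
The polynomial $V=W^{q/2}+\varepsilon^2U/\Lambda$ is positive definite and homogeneous of degree $q$. By (15),
$$\mathcal GV\le-\varepsilon^2\big(2^{-q/2}\Lambda^{-1}-\varepsilon^2\Lambda\big)|X|^q.\tag{16}$$
Choose $k_1$ so that $\varepsilon^2\Lambda^2\le2^{-q/2-1}$ for all $L\ge2$.

**Step 4: restoring $\beta$.** With $k_1$ fixed, (14) and (16) read $\mathcal GW\le-L^{-O(1)}|X|^2$ and $\mathcal GV\le-L^{-O(1)}|X|^q$. The drift terms containing $\beta$ change these two expressions by at most $\beta L^{O(1)}|X|^2$ and $\beta L^{O(1)}|X|^q$, respectively.

For $k_2$ large enough, both expressions remain negative definite and (8) holds. The inequality for $W$, which did not use the assumption of Step 2, proves (i). The inequality for $V$ and Lemma 1 prove (ii). ∎

## Appendix B: Proof of Lemma 4

Let $\mathcal F_t$ be generated by $x(0)$, the whole path of $\eta$, and the Brownian motions of the plant up to time $t$. Let $M$ be the martingale part of $x$, including the additive noise. It is square integrable on bounded intervals, because $x$ has bounded second moments.

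Variation of constants for the linear Volterra equation (1), (4) gives
$$x(t)=\bar x(t)+\int_0^th(t-\tau)\,dM(\tau),\qquad\bar x(t)=h(t)x(0)+\int_0^th(t-\tau)B\eta(\tau)\,d\tau.\tag{17}$$
The stochastic integral equals $M(t)+\int_0^t\dot h(t-\tau)M(\tau)d\tau$, so this is a pathwise identity.

The vector $\bar x(t)$ is $\mathcal F_0$-measurable. It is square integrable, since the other two terms of (17) are, and it is orthogonal to the stochastic integral. The additive noise alone contributes $\int_0^t|h|^2d\tau$ to $\mathbb E|x(t)|^2$. Hence $h\in L^2(0,\infty)$.

Let $\Pi$ be the coordinate projection onto $z_0,\dots,z_{d-1}$, and let $h_\nu$ and $H_\nu$ denote the $\nu$-rows of $h$ and $H$.

**Step 1: the mean-square constraint.** Put
$$\psi(t)=100\sum_i\big|h_\nu(t)\big(\mathbf e[a_i]+\mathbf e[a_{\bar i}]\big)\big|^2+|h_\nu(t)\Pi|^2,\qquad g(t)=\mathbb E\,r(t)^2.$$
Apply the Itô isometry to (17), keeping only the channels $w_i^a$ and $w_k^z$. Since $\theta\ge1$, we get $\mathbb E|\nu(t)|^2\ge(\psi*g)(t)$. The equation for $r$ and (8) then give
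$$\dot g\ge\mathbb E\big[-2\varepsilon^2r^2+2\beta r\xi_r+\varepsilon^2\xi_r^2+\varepsilon^2|\nu|^2\big]+1\ge-3\varepsilon^2g+\varepsilon^2\,\psi*g+1.$$
The function $g$ is bounded. Taking Laplace transforms at $\omega>0$ yields
$$(\omega+3\varepsilon^2)\hat g(\omega)\ge\varepsilon^2\hat\psi(\omega)\hat g(\omega)+1/\omega.$$
Divide by $\hat g(\omega)\in(0,\infty)$ and let $\omega\downarrow0$ to obtain $\int_0^\infty\psi\,dt\le3$. By the Cauchy–Schwarz inequality,
$$|H_{\nu_i,a_i}+H_{\nu_i,a_{\bar i}}|\le\sqrt{3/200}<\tfrac18,\qquad|H_\nu\Pi|\le\sqrt{3/2}<2.\tag{18}$$
The first bound proves (i).

**Step 2: a change of measure.** Put
$$\rho=(p-2)\sigma^2,\qquad\lambda=\rho+\gamma,\qquad\vartheta=\frac{\rho}{\sigma\sqrt\theta},\qquad Z_t=e^{\vartheta w_0(t)-\vartheta^2t/2}.$$
By (6), $\rho+\sigma^2\le1/2$ and $\lambda<1$. For an $\mathcal F_t$-measurable $Y$, write $\tilde{\mathbb E}Y=\mathbb E[Z_tY]$.

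By Girsanov's theorem, on every bounded interval the new measure gives $w_0$ the drift $\vartheta$. It leaves the other Brownian motions and the law on $\mathcal F_0$ unchanged. Thus
$$\tilde M(t)=M(t)-\rho\int_0^t\Pi x(\tau)\,d\tau\tag{19}$$
is a local martingale under the new measure. Hölder's inequality gives
$$\tilde{\mathbb E}|x(t)|^2\le\big(\mathbb E|x(t)|^p\big)^{2/p}\,e^{\vartheta^2t/(p-2)}\le\mathrm{const}\cdot e^{\rho t}.$$
So $\tilde M$ is a square-integrable martingale on bounded intervals, and
$$\langle f\rangle:=\int_0^\infty e^{-\lambda t}\,\tilde{\mathbb E}f(t)\,dt$$
is finite for every quadratic function $f$ of the state.

**Step 3: the gain of the chain.** Let $\zeta=\sum_{k=0}^d\mu^kz_k$ and $\zeta'=\mu^dz_d$. Under the new measure, $\zeta$ has drift
$$-\alpha\zeta+(\mu+\rho)(\zeta-\zeta')+\beta\xi_z.$$
Its quadratic variation has rate at least $\sigma^2(\zeta-\zeta')^2+|y|^2+|\xi|^2+1$.

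Apply Itô's formula to $e^{-\lambda t}\zeta^2$, take expectations and integrate over $(0,\infty)$. Discarding $\mathbb E\zeta(0)^2\ge0$ and the positive constant term, we obtain
$$0>\Big\langle(2\mu+2\rho-2\alpha+\sigma^2-\lambda)\zeta^2-2(\mu+\rho+\sigma^2)\zeta\zeta'+2\beta\zeta\xi_z+|y|^2+|\xi|^2\Big\rangle.$$
The coefficient of $\zeta^2$ equals $(p-1-c)\sigma^2-5\gamma$, which is at least $3\gamma$ by (6). This is where $c<p-1$ is used.

Since $\mu+\rho+\sigma^2\le2$ and $2\beta^2\le\gamma$, the two cross terms are bounded in absolute value by
$$4|\zeta\zeta'|\le2\gamma\zeta^2+2\zeta'^2/\gamma,\qquad2\beta|\zeta\xi_z|\le\gamma\zeta^2+\xi_z^2/2.$$
Therefore
$$\big\langle|y|^2+|\xi|^2\big\rangle<\frac{4\mu^{2d}}{\gamma}\langle z_d^2\rangle.\tag{20}$$
In particular, $\langle z_d^2\rangle>0$.

**Step 4: the clauses.** Fix a clause $j$. By (9), some $b\in\{1,2,3\}$ has $\langle s_{jb}^2\rangle\ge\langle z_d^2\rangle/9$. Let $\ell$ be the negation of $\ell_{jb}$, and let $i$ be its variable. The Brownian motion $w_{jb}^s$ enters only the equation of $a_\ell$. Define
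$$\phi(t)=\sqrt\theta\,\delta\int_0^te^{-(1-\lambda)(t-\tau)}s_{jb}(\tau)\,dw^s_{jb}(\tau),\qquad J=\theta\delta^2\langle s_{jb}^2\rangle>0.$$
The Itô isometry gives $\langle\phi^2\rangle=J/(2-\lambda)\le J$.

Put $v=\langle x\phi\rangle/J\in\mathbb R^n$. By the Cauchy–Schwarz inequality, (20) and (7),
$$|v_y|^2+|v_\xi|^2\le\frac{\langle|y|^2+|\xi|^2\rangle}{J}\le\frac{36\mu^{2d}}{\gamma\delta^2}\le10^{-4}.\tag{21}$$

We now compute $v$ in a second way. Substitute (19) into (17) and multiply by $\phi(t)$. We have $\tilde{\mathbb E}[\bar x(t)\phi(t)]=0$ and $\tilde{\mathbb E}[\phi(t)\mid\mathcal F_\tau]=e^{-(1-\lambda)(t-\tau)}\phi(\tau)$. Hence
$$\tilde{\mathbb E}[x(t)\phi(t)]=\int_0^te^{-(1-\lambda)(t-\tau)}h(t-\tau)\Big(\theta\delta^2\,\tilde{\mathbb E}[s_{jb}(\tau)^2]\,\mathbf e[a_\ell]+\rho\Pi\,\tilde{\mathbb E}[x(\tau)\phi(\tau)]\Big)d\tau.$$
Multiply by $e^{-\lambda t}$ and integrate. Fubini's theorem applies because $e^{-t}h(t)$ is integrable and $\langle|x\phi|\rangle<\infty$. The result is
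$$v=H\big(\mathbf e[a_\ell]+\rho\Pi v\big).\tag{22}$$

If a row vector $f$ satisfies $fB=0$, then (12) gives $f\dot h=fAh$, and so $f(I-A)H=f$. By (22),
$$f(I-A)v=f\big(\mathbf e[a_\ell]+\rho\Pi v\big).$$
The functionals $a_i$, $y_i-\nu_i$ and $z_k$ all annihilate $B$. Applying the identity to them gives
$$
\begin{gathered}
2v_{a_i}=1\{\ell=i\}+\beta v_{\xi_i},\qquad2(v_{y_i}-v_{\nu_i})=v_{a_i},\\
(1+\alpha-\rho)v_{z_0}=\beta v_{\xi_z},\qquad(1+\alpha-\rho)v_{z_k}=v_{z_{k-1}}\quad(0<k<d).
\end{gathered}
$$
Since $1+\alpha-\rho\ge3/2$, the second line and (21) imply $|\Pi v|\le\beta|v_{\xi_z}|\le10^{-2}$. The first line and the $\nu_i$-row of (22) imply
$$T_\ell=v_{y_i}-\rho\,(H\Pi v)_{\nu_i}-\tfrac\beta4v_{\xi_i}.$$
By (18), (21) and $\rho\le1/2$, each of the three terms on the right is at most $10^{-2}$ in absolute value. Thus $T_\ell\le0.03<1/16$, which proves (ii). ∎
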